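# A short convergence proof for variable KM-like algorithms in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Latif, Sahu and Ansari proved that a Krasnosel'skiĭ-Mann-like iteration with nearly contractive anchoring functions and perturbed nonexpansive mappings converges strongly in a Hilbert space. We prove their theorem, including the explicit bound on the iterates, from one recursive inequality and one weak-compactness argument that is independent of the recursion. Neither asymptotic regularity, nor a distinction of cases, nor an auxiliary lemma on real sequences is needed. Under their assumptions on the anchoring functions and their summability condition at the limit point, the same proof allows non-self perturbations that converge only pointwise, and any parameters with $\sum\alpha_n\beta_n=\infty$ and $\alpha_n/(1-\beta_n)\to0$.

**MSC:** 47H09; 47H10; 47J25

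**Keywords:** fixed point problems; split feasibility problems; viscosity approximation; strong convergence

## 1 Introduction

In image reconstruction one often looks for an object that satisfies given constraints and whose measurements lie in a given set. This leads to the *split feasibility problem* (SFP) of Censor and Elfving [1]:

$$\text{find } x\in C \text{ with } Ax\in Q, \tag{1.1}$$

where $C$ and $Q$ are closed convex subsets of Hilbert spaces and $A$ is bounded and linear. If (1.1) is solvable, its solutions are the fixed points of $T=P_C(I-\gamma A^*(I-P_Q)A)$, which is nonexpansive for small $\gamma>0$. Byrne [2] studied the iterates of $T$, and Xu [3] allowed $T$ to be replaced by perturbations $T_n$. Their results give weak convergence.

Strong convergence can be obtained by anchoring, as in the methods of Halpern [4] and Moudafi [5]:

$$x_{n+1}=\alpha_nfx_n+(1-\alpha_n)Tx_n, \tag{1.2}$$

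where $f$ is a constant or a contraction. For constant $f$ and averaged $T$, Suzuki [6] showed that the conditions $\alpha_n\to0$ and $\sum\alpha_n=\infty$ suffice.

Latif, Sahu and Ansari [7] let both $f$ and $T$ vary in their *variable KM-like algorithm*

$$x_{n+1}=(1-\beta_n)x_n+\beta_nP_C\bigl[\alpha_nf_nx_n+(1-\alpha_n)T_nx_n\bigr]. \tag{1.3}$$

Their main result, Theorem 3.2 below, gives strong convergence to the point $x^*=P_{F(T)}fx^*$. It assumes that $\alpha_n\to0$, that $\sum\alpha_n=\infty$, and that $\beta_n$ stays away from $0$ and $1$. The $f_n$ are near contractions with $f_nx^*\to fx^*$. The $T_n$ converge to $T$ uniformly on an explicit ball, with summable errors at $x^*$.

We know of three ways to prove results of this type.

The first, followed in [7], begins with asymptotic regularity. Suzuki's lemma [8] gives $x_{n+1}-x_n\to0$, and a further estimate gives $x_n-Tx_n\to0$. The demiclosedness principle and a lemma on recursive inequalities then finish the proof.

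The second, due to Maingé [9], distinguishes whether or not $\|x_n-x^*\|$ is eventually monotone, and constructs a special sequence of indices when it is not. The lemmas of Saejung and Yotkaew [10] and of He and Yang [11] package this case analysis. See also Aoyama and Kohsaka [12] for sequences of mappings with a common fixed point, and [13, Lemma 3.1] for a recent related criterion.

The third is the closest to ours. The negative residual term in the basic inequality is divided by $\alpha_n$ and absorbed into the perturbation term $\delta_n$ of Xu's lemma [14]. We recall this device from Yao, Postolache and Liou [15] and later work on the SFP, and have not traced its first appearance. In the form known to us, one uses the recursion to prove that $\limsup\delta_n$ is finite, selects a subsequence attaining this value, refines it to control the residual, and applies demiclosedness.

We borrow that device, but show that $\limsup\delta_n\le0$ follows directly from a short statement about two bounded sequences, Proposition 3.1. Section 2 fixes the notation, Section 3 contains the proof and its applications, and Section 4 gives two examples. The proof has the following features:

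(i) It uses only the properties of metric projections, one Hilbert space identity and weak compactness.

(ii) The limiting argument never uses the recursion. There are no cases, no special indices and no finiteness step, and $x_n-Tx_n$ is never estimated.

(iii) A single estimate, (3.4), gives both the bound on the iterates and the recursive inequality.

(iv) With the other hypotheses of [7] retained, it covers pointwise convergent non-self mappings $T_n$ and a wider range of parameters (Theorem 3.4).

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $B_r[x]=\{y\in C:\|y-x\|\le r\}$. A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\kappa$-contraction* if it is $\kappa$-Lipschitz with $\kappa\in[0,1)$. The fixed point set $F(T)$ of a nonexpansive mapping $T:C\to C$ is closed and convex.

As in [7], mappings $f_n:C\to H$ form a sequence of *nearly contraction mappings* with constants $(k_n,a_n)\in[0,1)\times[0,\infty)$ if $a_n\to0$ and

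$$\|f_nx-f_ny\|\le k_n\|x-y\|+a_n\qquad(x,y\in C,\ n\in\mathbb N).$$

We need three textbook facts [16]. First, the metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive and satisfies

$$\langle y-P_Dy,\;p-P_Dy\rangle\le0\qquad(y\in H,\ p\in D). \tag{2.1}$$

Second, for $x,z\in H$ and $\beta\in[0,1]$,

$$\|(1-\beta)x+\beta z\|^2=(1-\beta)\|x\|^2+\beta\|z\|^2-\beta(1-\beta)\|x-z\|^2. \tag{2.2}$$

Third, every sequence in a bounded closed convex set has a subsequence converging weakly to a point of that set.

## 3 Convergence analysis

We begin with the limiting argument.

**Proposition 3.1** *Let $B\subset H$ be bounded, closed and convex, let $T:B\to H$ be any mapping, and let $u\in H$ satisfy $\langle u,p\rangle\le0$ for every fixed point $p$ of $T$. Let $\{x_n\}$ and $\{z_n\}$ be sequences in $B$ such that, for each $p\in B$,*

$$\|z_n-Tp\|\le\|x_n-p\|+o(1). \tag{3.1}$$

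*Then, for any positive numbers $t_n\to\infty$,*

$$\limsup_{n\to\infty}\bigl(\langle u,z_n\rangle-t_n\|x_n-z_n\|^2\bigr)\le0 .$$

*Proof* Otherwise there are $\varepsilon>0$ and a subsequence along which

$$\langle u,z_n\rangle\ge\varepsilon+t_n\|x_n-z_n\|^2\quad\text{and}\quad z_n\rightharpoonup p\in B .$$

Then $\langle u,p\rangle\ge\varepsilon$. Since $\langle u,z_n\rangle$ is bounded, $x_n-z_n\to0$ along the subsequence. There (3.1) gives $\|z_n-Tp\|\le\|z_n-p\|+o(1)$, and so

$$\|p-Tp\|^2=\|z_n-Tp\|^2-\|z_n-p\|^2-2\langle z_n-p,\,p-Tp\rangle\le o(1).$$

Hence $Tp=p$, which contradicts $\langle u,p\rangle\ge\varepsilon$. □

### 3.1 The variable KM-like algorithm

Starting from $x_1\in C$, we write (1.3) as

$$\begin{cases} y_n=\alpha_nf_nx_n+(1-\alpha_n)T_nx_n,\\ z_n=P_Cy_n,\\ x_{n+1}=(1-\beta_n)x_n+\beta_nz_n. \end{cases} \tag{3.2}$$

**Theorem 3.2** ([7, Theorem 3.2]) *Let $T:C\to C$ be nonexpansive with $F(T)\neq\emptyset$, let $f:C\to H$ be a $\kappa$-contraction, and let $x^*=P_{F(T)}fx^*$. Let $f_n:C\to H$ be nearly contraction mappings with constants $(k_n,a_n)$, where $k_n\to\kappa$, and let $T_n:C\to C$ be nonexpansive. Let $\{x_n\}$ be given by (3.2), with $\alpha_n\in(0,1]$ and $\beta_n\in(0,1)$. Suppose that*

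(C1) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(C2) *$0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;*

(C3) *$f_nx^*\to fx^*$;*

(C4) *$\sum_n e_n<\infty$, where $e_n=(1-\alpha_n)\|T_nx^*-x^*\|$.*

*Put*

$$K^*=\sup_n\frac{\|f_nx^*-x^*\|+a_n}{1-k_n},\qquad R=\max\{\|x_1-x^*\|,K^*\}+\sum_{n=1}^\infty e_n. \tag{3.3}$$

*Then:*

(a) *$x_n\in B_R[x^*]$ for every $n$.*

(b) *$x_n\to x^*$ strongly, provided that*

(C5) *$\|T_nv_n-Tv_n\|\to0$ for every sequence $\{v_n\}$ in $B_R[x^*]$.*

*Proof* Translating the origin, we may assume that $x^*=0$. Since $k_n<1$ and $k_n\to\kappa<1$, we have $\inf_n(1-k_n)>0$, so $R$ is finite by (C3) and (C4). Put $\lambda_n=(1-k_n)\alpha_n\in(0,1]$. From

$$y_n-\alpha_nf_n0=\alpha_n(f_nx_n-f_n0)+(1-\alpha_n)(T_nx_n-T_n0)+(1-\alpha_n)T_n0$$

we obtain

$$\|y_n-\alpha_nf_n0\|\le(1-\lambda_n)\|x_n\|+\alpha_na_n+e_n. \tag{3.4}$$

(a) Since $0\in C$ and $\alpha_n(\|f_n0\|+a_n)\le\lambda_nK^*$, estimate (3.4) gives

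$$\|z_n\|\le\|y_n\|\le(1-\lambda_n)\|x_n\|+\lambda_nK^*+e_n\le\max\{\|x_n\|,K^*\}+e_n .$$

By convexity, the last bound also holds for $\|x_{n+1}\|$. By induction, $\|z_n\|$ and $\|x_{n+1}\|$ are at most $\max\{\|x_1\|,K^*\}+e_1+\dots+e_n$. Thus all $x_n$ and $z_n$ lie in $B:=B_R[0]$.

(b) We use (C1), (C2) and (C5) only through the following consequences:

(D1) $\sum_n\alpha_n\beta_n=\infty$ and $\alpha_n/(1-\beta_n)\to0$ (hence $\alpha_n\to0$);

(D2) $T_np\to Tp$ for each $p\in B_R[x^*]$.

*Step 1: the recursive inequality.* By (2.1) with $p=0$, and then (3.4),

$$\|z_n\|^2\le\langle y_n,z_n\rangle\le\alpha_n\langle f_n0,z_n\rangle+(1-\lambda_n)\|x_n\|\|z_n\|+R(\alpha_na_n+e_n).$$

Since $2(1-\lambda_n)\|x_n\|\|z_n\|\le(1-\lambda_n)\|x_n\|^2+\|z_n\|^2$, it follows that

$$\|z_n\|^2\le(1-\lambda_n)\|x_n\|^2+2\alpha_n\bigl(\langle f_n0,z_n\rangle+Ra_n\bigr)+2Re_n .$$

Substituting this in (2.2) yields

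$$\|x_{n+1}\|^2\le(1-\beta_n\lambda_n)\|x_n\|^2+\alpha_n\beta_n\delta_n+2Re_n, \tag{3.5}$$

where

$$\delta_n=2\langle f_n0,z_n\rangle+2Ra_n-\frac{1-\beta_n}{\alpha_n}\|x_n-z_n\|^2 .$$

*Step 2: $\limsup_n\delta_n\le0$.* Let $p\in B$. Since $Tp\in C$,

$$\|z_n-Tp\|\le\|y_n-Tp\|\le\alpha_n\|f_nx_n-Tp\|+\|x_n-p\|+\|T_np-Tp\|.$$

Here $\|f_nx_n\|\le\|f_n0\|+R+a_n$ is bounded, so (D1) and (D2) give (3.1). Also $P_{F(T)}f0=0$, so (2.1) gives $\langle f0,p\rangle\le0$ for all $p\in F(T)$. Apply Proposition 3.1 with $u=2f0$ and $t_n=(1-\beta_n)/\alpha_n$. As $f_n0\to f0$ and $a_n\to0$, the claim follows.

*Step 3: $x_n\to0$.* Given $\varepsilon>0$, choose $N$ such that $\delta_n\le(1-k_n)\varepsilon$ for all $n\ge N$ and $2R\sum_{j\ge N}e_j\le\varepsilon$. For $n\ge N$, inequality (3.5) gives

$$\|x_{n+1}\|^2-\varepsilon\le(1-\beta_n\lambda_n)\bigl(\|x_n\|^2-\varepsilon\bigr)+2Re_n .$$

Iterating, we get

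$$\|x_{n+1}\|^2-\varepsilon\le R^2\prod_{j=N}^n(1-\beta_j\lambda_j)+\varepsilon .$$

The product tends to $0$ because $\sum_j\beta_j\lambda_j=\infty$. Hence $\limsup_n\|x_n\|^2\le2\varepsilon$ for every $\varepsilon>0$. □

**Remark 3.3** The individual computations have known origins.

(a) Step 1 is the final estimate in the proof of [7, Theorem 3.2], except that the negative term of (2.2) is kept. This term makes Steps 2 and 3 of that proof, and with them Suzuki's lemma, unnecessary.

(b) The last display in the proof of Proposition 3.1 is Opial's argument for demiclosedness [17]. Step 3 is the usual computation behind Xu's lemma [14]. Both are carried out in full above.

(c) The saving over the third method of Section 1 is smaller than the saving over [7], and lies in Proposition 3.1. Only indices with $\delta_n\ge\varepsilon$ matter, and along them the residual tends to zero automatically. It is therefore irrelevant whether $\limsup\delta_n$ is finite. Testing against the single point $Tp$ also removes the passage from $x_n-z_n$ to $x_n-T_nx_n$ and then to $x_n-Tx_n$.

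The proof establishes more than Theorem 3.2 asserts.

**Theorem 3.4** *In Theorem 3.2, let the $T_n$ be nonexpansive mappings from $C$ into $H$, and replace (C1), (C2) and (C5) by (D1) and (D2). Keep all other hypotheses, including (C3) and (C4). Then $x_n\in B_R[x^*]$ for every $n$, and $x_n\to x^*$ strongly.*

*Proof* The inclusion $T_n(C)\subset C$ was never used. Part (a) used none of (C1), (C2) and (C5), and part (b) used them only through (D1) and (D2). □

### 3.2 The split feasibility problem

The applications rely on two standard facts [2, 16].

- For a nonempty closed convex set $D$, the function $\frac12\operatorname{dist}(\cdot,D)^2$ is convex, and its gradient $I-P_D$ is nonexpansive.
- Let $\psi$ be convex with an $L$-Lipschitz gradient, and let $\gamma>0$ satisfy $\gamma L<2$. Then $P_D(I-\gamma\nabla\psi)$ is nonexpansive, and its fixed points are the minimizers of $\psi$ on $D$.

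Let $C,C_n\subset H_1$ and $Q,Q_n\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces. Let $A:H_1\to H_2$ be bounded and linear, and let $\gamma>0$ satisfy $\gamma\|A\|^2<2$. On $C$ define

$$T=P_C\bigl(I-\gamma A^*(I-P_Q)A\bigr),\qquad T_n=P_{C_n}\bigl(I-\gamma A^*(I-P_{Q_n})A\bigr).$$

These $T_n$ need not map $C$ into itself, which Theorem 3.4 permits.

**Corollary 3.5** *Suppose that the solution set $S$ of (1.1) is nonempty, and that $P_{C_n}\to P_C$ and $P_{Q_n}\to P_Q$ pointwise. Let $f$ and $f_n$ be as in Theorem 3.2, and let $x^*=P_Sfx^*$. If $\alpha_n\in(0,1]$, $\beta_n\in(0,1)$, and (C3), (C4) and (D1) hold, then the sequence (3.2) converges strongly to $x^*$.*

*Proof* By the facts above, $T$ and $T_n$ are nonexpansive and $F(T)=S$. For $p\in C$, put $w=p-\gamma A^*(I-P_Q)Ap$. Then

$$\|T_np-Tp\|\le\gamma\|A\|\,\|P_{Q_n}Ap-P_QAp\|+\|P_{C_n}w-P_Cw\|\to0 .$$

So (D2) holds, and Theorem 3.4 applies. □

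Pointwise convergence of the projections here takes the place of the summable $\rho$-distances in [7, Theorem 3.9]. If $C\subset C_n$ and $Q\subset Q_n$ for all $n$, then $T_nx^*=x^*$ and (C4) is automatic. The choice $f_n=f=0$ gives the solution of minimum norm.

### 3.3 The multiple-sets split feasibility problem

Consider nonempty closed convex sets $\Omega,C_1,\dots,C_m\subset H_1$ and $Q_1,\dots,Q_r\subset H_2$, and bounded linear operators $A_j:H_1\to H_2$. The problem (see [18, 7]) is to find a point of

$$S=\{x\in\Omega: x\in C_i\text{ for all }i,\ A_jx\in Q_j\text{ for all }j\}.$$

Fix positive weights $b_i$ and $c_j$, and put

$$G=\sum_ib_i(I-P_{C_i})+\sum_jc_jA_j^*(I-P_{Q_j})A_j,\qquad L=\sum_ib_i+\sum_jc_j\|A_j\|^2 .$$

Define $G_n$ in the same way from nonempty closed convex sets $C_{i,n}$ and $Q_{j,n}$, and let $\Omega_n\subset H_1$ be nonempty, closed and convex. For $\gamma\in(0,2/L)$, define $T=P_\Omega(I-\gamma G)$ and $T_n=P_{\Omega_n}(I-\gamma G_n)$ on $C:=\Omega$.

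**Corollary 3.6** *Suppose that $S\ne\emptyset$, and that $P_{\Omega_n}\to P_\Omega$, $P_{C_{i,n}}\to P_{C_i}$ and $P_{Q_{j,n}}\to P_{Q_j}$ pointwise. Let $f$ and $f_n$ be as in Theorem 3.2, and let $x^*=P_Sfx^*$. If $\alpha_n\in(0,1]$, $\beta_n\in(0,1)$, and (C3), (C4) and (D1) hold, then the sequence (3.2) converges strongly to $x^*$.*

*Proof* The mapping $G$ is $L$-Lipschitz and is the gradient of the convex function

$$\psi(x)=\tfrac12\sum_ib_i\operatorname{dist}(x,C_i)^2+\tfrac12\sum_jc_j\operatorname{dist}(A_jx,Q_j)^2,$$

and similarly for $G_n$. Hence $T$ and $T_n$ are nonexpansive and $F(T)=S$. For $p\in\Omega$ and $w=p-\gamma Gp$,

$$\|T_np-Tp\|\le\gamma\|G_np-Gp\|+\|P_{\Omega_n}w-P_\Omega w\|\to0 .$$

So Theorem 3.4 applies. □

## 4 Examples

The first example shows that (D2) is strictly weaker than (C5).

**Example 4.1** Let $C=H=\ell^2$ with standard basis $\{\xi_j\}$. Let $T=0$, and let $T_n$ replace the first $n$ coordinates by zero. Take $f_n=f\equiv\xi_1$ and $k_n=a_n=0$. Then $x^*=0$ and $R\ge1$, and (C3), (C4) and (D2) hold. Theorem 3.4 gives $x_n\to0$ whenever (D1) holds. However, (C5) fails, since $\|T_n\xi_{n+1}-T\xi_{n+1}\|=1$ for all $n$.

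The second shows that, in (D1), convergence of $\alpha_n/(1-\beta_n)$ to zero cannot be replaced by boundedness, even when $\alpha_n\to0$. It adapts the familiar use of a reflection with oscillating parameters to test Halpern's method; compare [19].

**Example 4.2** Let $C=H=\mathbb R$, $T_n=T=-I$ and $f_n=f\equiv1$, so that $x^*=0$. Take

$$\alpha_{2m-1}=\frac1{4m},\qquad\alpha_{2m}=\frac1{2m},\qquad\beta_n=1-\alpha_n .$$

Then $\alpha_n/(1-\beta_n)=1$, and all other hypotheses of Theorem 3.4 hold. From (3.2),

$$x_{n+1}+x_n=\alpha_n\bigl(2x_n+\beta_n(1+x_n)\bigr).$$

If $x_n\to0$, the right-hand side is $\alpha_n(1+o(1))$. Subtracting two consecutive equations gives

$$x_{2m+1}-x_{2m-1}=\frac{1+o(1)}{4m}.$$

Summing over $m$ gives $x_{2m+1}\to\infty$, a contradiction. Thus $\{x_n\}$ does not converge to $x^*$ for any starting point.
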